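\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\conv}{\operatorname{conv}}

\title{Contraction in state-dependent norms, spatial uniformity of
reaction-diffusion PDE's, and Hilbert's fourth problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an interval, the $L^1$ norm of the spatial derivative of a solution of a
reaction-diffusion PDE is the length of a curve in state space. Under Neumann
boundary conditions, we determine all continuous state-dependent norms for which
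this length always inherits, without overshoot, the contraction rate of the
reaction. For equal positive diffusion coefficients they are exactly the norms
in which straight segments are shortest, that is, the Finsler solutions of
Hilbert's fourth problem. The classification extends to every nonnegative
diagonal diffusion matrix. We then find where contraction in these norms forces
uniformity for any number of species. Among smooth bounded domains, this happens
only on intervals. Among finite connected undirected graphs, it happens only on
lines and cycles. With two species, it happens on every domain and graph. For
smooth norms of this class and equal diffusion on an interval, we also allow
expanding reactions, up to the first Dirichlet eigenvalue, under an explicit
bound on the initial slope.
\end{abstract}

\section{Introduction}

Diffusion levels out differences of concentration, while reactions may amplify
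them. Contraction theory helps decide which effect prevails, by means of an
infinitesimal test that needs no knowledge of the attractor. We study this test
for the system
\begin{equation}\label{pde}
\frac{\partial u}{\partial t}=F(u,t)+D\Delta u\quad\text{in }\Omega,\qquad
\frac{\partial u}{\partial\mathbf n}=0\quad\text{on }\partial\Omega,
\end{equation}
where $u=u(\om,t)\in\R^n$ and $D$ is diagonal, and for its analog on a weighted
graph,
\begin{equation}\label{net}
\dot x_i=F(x_i,t)+\sum_j a_{ij}D(x_j-x_i).
\end{equation}

Aminzare and Sontag \cite{AS1} showed that contraction of $F$ in a diagonally
weighted $L^p$ norm passes to \eqref{pde} on every domain. Arcak \cite{Arcak}
showed that, in weighted Euclidean norms, uniformity survives a limited amount
of expansion, measured by the second Neumann eigenvalue. Our starting point is
the main theorem of \cite{AS}, which obtains such a margin in weighted $L^1$
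norms when $\Omega=(0,L)$: if the matrix measure of $J_F-(\pi^2/L^2)D$ is
uniformly negative, then $\int_0^L\sin(\pi\om/L)\|u_\om\|\,d\om$ decays
exponentially. For networks, see also \cite{AS2,JCB}.

These results use one fixed norm. For ODE's, much of the strength of the theory
comes from letting the norm depend on the state \cite{Lewis,LS,FS}. For instance,
$\dot u=u(1-u)$ expands distances near $u=0$, but contracts the norm $|v|/u$ on
$u>0$. Such weights are a standard tool for monotone and biochemical systems
\cite{Coogan,SontagMM}. They do not pass automatically to \eqref{pde}, because
the Laplacian also acts on the weight and produces terms of no definite sign.
This obstacle is noted, for example, in \cite[Section 8.6]{Avram}. So we ask
which state-dependent norms can be used in the presence of diffusion, and on
which domains and graphs.

The $L^1$ norm of $u_\om$ used in \cite{AS} suggests an approach. Without the sine
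weight, it is the length of the curve $\om\mapsto u(\om,t)$, and length makes
sense for every state-dependent norm. We prove the following.
\begin{itemize}
\item For $D=dI$ with $d>0$, the length inherits the contraction rate of every
reaction, without overshoot, if and only if straight segments are shortest
curves. Hilbert's fourth problem asks for the metrics with this property, which
are called projective. For general diagonal $D\ge0$, the norm must also split as
a sum over the groups of species with equal coefficients, and the summand of the
immobile species is arbitrary (Theorem~\ref{thm:main}).
\item One space dimension is essential. On \emph{every} smooth bounded domain of
dimension at least two, some system with sufficiently many species and $D=I$
contracts a projective norm and yet has a stationary pattern
(Theorem~\ref{thm:domain}). The same reaction has no pattern on any interval, for
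any diagonal $D\ge0$.
\item A finite connected undirected graph synchronizes all such contractions if
and only if it is a line or a cycle. Every other graph carries a stable pattern
with six species (Theorem~\ref{thm:graph}).
\item For two species, all domains and graphs synchronize
(Theorem~\ref{thm:two}).
\item For smooth projective norms and $D=dI$ on an interval, the margin
$d\pi^2/L^2$ persists up to an explicit factor that depends on the initial slope.
The factor is $1$ for constant norms and for Funk metrics
(Theorem~\ref{thm:gain}).
\end{itemize}

Several classical ideas are close to ours. The history of Hilbert's problem,
including Busemann's construction of projective metrics from measures on
hyperplanes, is surveyed in \cite{Papa}. For metrics built in that way, the
decrease of length under the heat equation also follows from Sturm's theorem on
sign changes. The same geometry underlies the total variation bounds for
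conservation laws of Temple type \cite{Serre}. The form of our classification
parallels the description of invariant regions in \cite{CCS}. We have not found
the converse, or the classifications of domains and graphs, in the literature.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:motiv} gives
examples and compares projective norms with convex Lyapunov functions.
Section~\ref{sec:pde} treats PDE's and Section~\ref{sec:ode} treats networks. Two
technical proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $d_1>\dots>d_r\ge0$ be the distinct diagonal entries of $D$, and group the
species accordingly, $u=(u^1,\dots,u^r)$. The state space is
$V=V_1\times\dots\times V_r\subseteq\R^n$, where each $V_k$ is open and convex.
We assume that $F$ and its Jacobian $J_F$ are continuous on $V\times[0,\infty)$.
The domain $\Omega\subset\R^m$ is bounded, with smooth boundary. A solution of
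\eqref{pde} takes values in $V$, and $u$, $u_t$ and the spatial derivatives of
order at most two are continuous up to $\partial\Omega$ and up to $t=0$.
Estimates hold for as long as the solution exists. Graphs are finite, connected
and undirected, with weights $a_{ij}=a_{ji}>0$ on the edges, and
$(\cL y)_i=\sum_ja_{ij}(y_i-y_j)$ is the graph Laplacian.

\begin{definition}
A \emph{state-dependent norm} is a continuous function
$N\colon V\times\R^n\to[0,\infty)$ such that each $N(u,\cdot)$ is a norm. The
length of a piecewise $C^1$ curve is $\ell(\gamma)=\int N(\gamma,\gamma')$. The
distance $\rho(a,b)$ is the infimum of the lengths of curves in $V$ from $a$ to
$b$.
\end{definition}

We use three standard facts: $\rho$ is a continuous metric;
$N(u,v)=\lim_{h\to0^+}\rho(u,u+hv)/h$; and $\ell(\gamma)$ is the supremum of
$\sum_i\rho(\gamma(s_i),\gamma(s_{i+1}))$ over all partitions. A point $z$ is
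\emph{between} $a$ and $b$ if $\rho(a,z)+\rho(z,b)=\rho(a,b)$.

\begin{definition}
The norm $N$ is \emph{projective} if every point of every segment
$[a,b]\subset V$ is between $a$ and $b$, or equivalently, if segments are
shortest curves. It is \emph{$D$-projective} if
\[
N(u,v)=\sum_{k=1}^rN_k(u^k,v^k),
\]
where $N_k$ is a state-dependent norm on $V_k$ that is projective whenever
$d_k>0$. In that case $\rho(a,b)=\sum_k\rho_k(a^k,b^k)$.
\end{definition}

\begin{remark}\label{rem:examples}
Constant norms are projective, and so is the Hilbert metric of a bounded convex
set \cite{Troyanov}. Segments also minimize the length defined by
$\phi(\xi\cdot u)\,|\xi\cdot v|$, for any vector $\xi$ and any continuous
$\phi\ge0$. This property is preserved by sums and integrals. In particular, the
\emph{separable} norms
\begin{equation}\label{sep}
N(u,v)=\sum_{i=1}^ng_i'(u_i)\,|v_i|,\qquad g_i'>0,
\end{equation}
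are $D$-projective for every $D$. Their distance is
$\rho(a,b)=\|g(a)-g(b)\|_1$, where $g=(g_1,\dots,g_n)$ acts componentwise.
\end{remark}

\begin{definition}
We write $M_N[F]\le c$ if $e^{-ct}\rho(x(t),y(t))$ is nonincreasing for any two
solutions of $\dot x=F(x,t)$ in $V$. We say that $F$ \emph{contracts} $N$ if this
holds for some $c<0$. The system \eqref{pde} or \eqref{net} \emph{synchronizes}
if, for every solution defined for all $t\ge0$, the $\rho$-diameter of its range
at time $t$ tends to zero.
\end{definition}

For a constant norm, this is the usual bound on the logarithmic Lipschitz
constant. It can be checked on the Jacobian. Let $\dot N$ be the upper right
derivative of $N(u,v)$ along $\dot u=F(u,t)$, $\dot v=J_F(u,t)v$.

\begin{lemma}\label{lem:inf}
If $N$ is projective and $\dot N\le cN$, then $M_N[F]\le c$.
\end{lemma}

\begin{proof}
The segment $[x(t),y(t)]$ has length $\rho(x(t),y(t))$. For small $h>0$, the flow
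carries it to a curve in $V$ from $x(t+h)$ to $y(t+h)$ that is at most $e^{ch}$
times as long.
\end{proof}

\begin{remark}\label{rem:T}
Both of our counterexamples have the form
\begin{equation}\label{FT}
F_i(u)=\frac{T_i(g(u))-g_i(u_i)}{g_i'(u_i)},\qquad u\in\R^n,
\end{equation}
with $T$ and $g$ smooth. In the coordinates $w=g(u)$ the reaction is
$\dot w=T(w)-w$. So if $\sum_j|\partial T_j/\partial w_i|\le\theta$ for all $i$
and $w$, then $M_N[F]\le\theta-1$ for the norm \eqref{sep}.
\end{remark}

\begin{remark}\label{rem:trotter}
We use the Lie--Trotter product formula. If a locally Lipschitz vector field is a
finite sum of such fields, its solutions are limits, as $h\to0$, of the scheme
that follows each summand in turn for time $h$. Likewise, a solution of
\eqref{pde} is a uniform limit of the scheme that alternates the Neumann heat
semigroup with the flow of $F$. In both cases, on a compact time interval, one
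step has error $o(h)$ uniformly along the solution, and has Lipschitz constant
$1+O(h)$ near it in the maximum norm.
\end{remark}

\section{Motivation}\label{sec:motiv}

\subsection*{Population models}

Consider the Lotka--Volterra reaction
$F_i(u,t)=u_i\big(r_i(t)+\sum_jb_{ij}(t)u_j\big)$ on $V=(\delta,\infty)^n$,
$\delta>0$, and suppose that
\[
b_{jj}(t)+\sum_{i\ne j}|b_{ij}(t)|\le-\alpha<0\qquad\text{for all }j,t.
\]
If the growth rates are positive and $\delta$ is small, then $J_F$ has positive
trace at some states, so $F$ contracts no constant norm. In the classical
coordinates $w_i=\log u_i$, the Jacobian is $(b_{ij}u_j)$. Hence
$M_N[F]\le-\alpha\delta$ for $N=\sum_i|v_i|/u_i$. Theorem~\ref{thm:main} will show
that, for any diffusion coefficients and any solution in $V$ on an interval,
\[
\sum_i\int_0^L|\partial_\om\log u_i(\om,t)|\,d\om\le
e^{-\alpha\delta t}\sum_i\int_0^L|\partial_\om\log u_i(\om,0)|\,d\om .
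\]

\subsection*{Convex Lyapunov functions}

With equal diffusion, the traditional way to transfer stability from the
reaction to the PDE is a convex Lyapunov function \cite{RRW}. Projective norms
are plentiful enough to cover the following nondegenerate case of that method.

\begin{proposition}\label{prop:convex}
Let $V$ be bounded, $0\in V$, and let $F$ be time-invariant and $C^1$ near
$\bar V$, with $F(0)=0$. Suppose that $W\in C^2(\R^n)$ and $\alpha>0$ satisfy
\[
W(0)=0,\quad\nabla W(0)=0,\quad\alpha I\le\nabla^2W\le\alpha^{-1}I,\quad
\nabla W\cdot F\le-\alpha|u|^2\ \text{ on }V.
\]
Then $F$ contracts some projective norm on $V$.
\end{proposition}

The proof is in the Appendix. The converse is false, as we will see in
Remark~\ref{rem:strict}.

\section{Convergence to uniform solutions in PDEs}\label{sec:pde}

Our main result identifies the norms for which contraction controls the length
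\[
\ell(u(\cdot,t))=\int_0^LN(u,u_\om)\,d\om .
\]

\begin{theorem}\label{thm:main}
Fix $\Omega=(0,L)$, a diagonal matrix $D\ge0$, and a state-dependent norm $N$ on
$V$. The following are equivalent.
\begin{enumerate}
\item For all $F$ and $c\in\R$ with $M_N[F]\le c$, every solution of \eqref{pde}
satisfies
\begin{equation}\label{est}
\ell(u(\cdot,t))\le e^{ct}\,\ell(u(\cdot,0)).
\end{equation}
\item For $F=0$, every solution of \eqref{pde} satisfies \eqref{est} with $c=0$.
\item $N$ is $D$-projective.
\end{enumerate}
In particular, if $F$ contracts a $D$-projective norm, then \eqref{pde}
synchronizes on every interval.
\end{theorem}

The proof rests on two lemmas, one for each direction.

\begin{lemma}\label{lem:polygon}
Let $N$ be $D$-projective, let $M_N[F]\le c$, and let the graph be a line or a
cycle, with any weights. Put
$\Lambda(x)=\sum_{\{i,j\}}\rho(x_i,x_j)$, the sum being over the edges. Then every
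solution of \eqref{net} satisfies $\Lambda(x(t))\le e^{ct}\Lambda(x(0))$.
\end{lemma}

\begin{proof}
The vector field of \eqref{net} is the sum of the reaction, acting at all nodes,
and of the fields
\[
\dot x_i^k=a_{ij}d_k(x_j^k-x_i^k),\qquad\text{all other variables fixed},
\]
where $i,j$ are neighbors and $d_k>0$. In time $h$, the reaction multiplies
$\Lambda$ by at most $e^{ch}$. Each of the other fields moves $x_i^k$ to a point
$z$ of the segment $[x_i^k,x_j^k]$. Since $N_k$ is projective, this shortens the
edge $\{i,j\}$ by exactly $\rho_k(x_i^k,z)$. At most one other edge contains $i$,
and it grows by at most the same amount. So $\Lambda$ does not increase. As
$\Lambda$ is continuous, Remark~\ref{rem:trotter} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:between}
Assume statement 2 of Theorem~\ref{thm:main}. Let $d_k>0$, and let $a,b\in V$
satisfy $a^l=b^l$ for all $l<k$. Then, for each $s\in[0,1]$, the point obtained
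from $b$ by replacing $b^k$ with $a^k+s(b^k-a^k)$ is between $a$ and $b$.
\end{lemma}

\begin{proof}
First let $a,b\in V$ be arbitrary. Given $\eps>0$, take a smooth curve
$\gamma\colon\R\to V$, equal to $a$ on $(-\infty,0]$ and to $b$ on $[1,\infty)$,
with $\ell(\gamma)\le\rho(a,b)+\eps$. For small $\eta>0$, solve \eqref{pde} with
$F=0$ and $u(\om,0)=\gamma((\om-L/2)/\eta)$. The solution stays in $V$ because
each $V_l$ is convex. Fix $\xi>0$ and put $\om_t=L/2+\xi\sqrt{2t}$. For small
$t>0$, statement 2 gives
\[
\rho\big(u(0,t),u(\om_t,t)\big)+\rho\big(u(\om_t,t),u(L,t)\big)\le\rho(a,b)+\eps .
\]
Let $\eta\to0$, so that the initial datum becomes a step, and then let $t\to0$.
The three points converge to $a$, $a+S_\xi(b-a)$ and $b$. Here $S_\xi$ multiplies
the $l$th block by $\Theta(\xi/\sqrt{d_l})$, where $\Theta$ is the standard
normal distribution function; the factor is $1$ if $d_l=0$. Since $\eps$ is
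arbitrary, $a+S_\xi(b-a)$ is between $a$ and $b$.

If $z$ is between $a$ and $b$, and $z'$ is between $a$ and $z$, then $z'$ is
between $a$ and $b$. Hence $a+S_\xi^j(b-a)$ is between $a$ and $b$ for all
$j\ge1$.

Now let $a,b,k$ be as in the statement and $0<s<1$. Let $\xi\to\infty$, and
choose $j=j(\xi)$ so that $\Theta(\xi/\sqrt{d_k})^j\to s$. For $l>k$ we have
$d_l<d_k$, so
\[
1-\Theta(\xi/\sqrt{d_l})=o\big(1-\Theta(\xi/\sqrt{d_k})\big),
\qquad\text{and therefore}\qquad\Theta(\xi/\sqrt{d_l})^j\to1 .
\]
The blocks $l<k$ of $b-a$ vanish. Thus $a+S_\xi^j(b-a)$ tends to the required
point. Betweenness is preserved in limits, which also covers $s=0$ and $s=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement 2 is a special case of statement 1.

\emph{2 implies 3.} Suppose that $r\ge2$, so that $d_1>0$. Write $a=(a^1,a')$ and
$b=(b^1,b')$, and complete the rectangle by $p=(b^1,a')$ and $q=(a^1,b')$. Apply
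Lemma~\ref{lem:between}, with $k=1$ and $s=0$, to the pairs $(a,b)$, $(b,a)$,
$(p,q)$ and $(q,p)$:
\begin{align*}
\rho(a,b)&=\rho(a,q)+\rho(q,b)=\rho(a,p)+\rho(p,b),\\
\rho(p,q)&=\rho(p,b)+\rho(q,b)=\rho(a,p)+\rho(a,q).
\end{align*}
Adding and subtracting gives $\rho(a,p)=\rho(q,b)$ and $\rho(a,q)=\rho(p,b)$. So
the cost of changing the first block does not depend on the others, and vice
versa. Hence
\[
\rho(a,b)=\rho_1(a^1,b^1)+\rho'(a',b')
\]
for two metrics $\rho_1$ and $\rho'$. Hold the first block fixed and repeat the
argument for $k=2,\dots,r-1$. This gives $\rho=\sum_k\rho_k$, and differentiation
gives $N=\sum_kN_k(u^k,v^k)$. If $d_k>0$, then Lemma~\ref{lem:between}, applied to
points that differ only in block $k$, shows that $N_k$ is projective. This last
step also covers $r=1$.

\emph{3 implies 1.} We pass to the limit from line graphs, a device also used in
the appendix of \cite{AS}. Divide $(0,L)$ into cells of width $h$, with midpoints
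$\om_i$. Let $x$ solve \eqref{net} on the line graph with weights $h^{-2}$ and
$x_i(0)=u(\om_i,0)$. By the Neumann condition, the even reflections of $u$ across
$0$ and $L$ are $C^2$ in $\om$. So the values $u(\om_i,t)$ satisfy the same
network equations up to an error that tends to zero with $h$, uniformly on
compact time intervals. The linear part of \eqref{net} is nonexpansive in the
maximum norm, and $F$ is Lipschitz near the range of $u$. By Gronwall's
inequality, $x$ exists on any such time interval for small $h$, and
$\max_i|x_i(t)-u(\om_i,t)|\to0$.

Lemma~\ref{lem:polygon} gives
$\Lambda(x(t))\le e^{ct}\Lambda(x(0))\le e^{ct}\ell(u(\cdot,0))$. Fix a partition
$(s_j)$ of $[0,L]$ and approximate its points by midpoints. The triangle
inequality and the continuity of $\rho$ give
\[
\sum_j\rho\big(u(s_j,t),u(s_{j+1},t)\big)\le e^{ct}\ell(u(\cdot,0)).
\]
The supremum over partitions is \eqref{est}.
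\end{proof}

\begin{remark}
If all diffusion coefficients are different, the admissible norms are exactly
the separable norms \eqref{sep}. The constant ones among them are the weighted
$L^1$ norms of \cite{AS}. Note that the necessity in Theorem~\ref{thm:main}
concerns the estimate \eqref{est}. A reaction that contracts some other norm may
still synchronize for a different reason.
\end{remark}

\subsection*{Expanding reactions}

An autonomous oscillator contracts no norm, so it is important to allow $c\ge0$.
Let $N$ be $C^2$ on $\{v\ne0\}$, write $N_u,N_v$ for its partial gradients, and
set
\[
P(u,v)=\frac{N_u(u,v)\cdot v}{N(u,v)^2}.
\]

\begin{theorem}\label{thm:gain}
Let $\Omega=(0,L)$ and $D=dI$ with $d>0$. Let $N$ be projective and $C^2$ on
$\{v\neq0\}$, with $\sup P-\inf P\le4\kappa$ for some $\kappa>0$, and let
$\dot N\le cN$ with $c\ge0$. Let $u$ solve \eqref{pde}, with $u_{\om\om\om}$
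continuous, and let $S>0$ be an upper bound for $N(u,u_\om)$ at $t=0$. If
\[
\sigma:=\frac{d\pi^2}{L^2}-c\,(1+\kappa SL)>0,
\qquad\text{then}\qquad
\ell(u(\cdot,t))\le\frac{e^{\kappa SL}-1}{\kappa}\,e^{-\sigma t}.
\]
In particular, if $P$ is constant and $c<d\pi^2/L^2$, then
$\ell(u(\cdot,t))\le SL\,e^{(c-d\pi^2/L^2)t}$ for every such solution.
\end{theorem}

\begin{proof}
We apply the two-point maximum principle of Andrews and Clutterbuck \cite{AC} to
the lengths of subarcs. Rescale time so that $d=1$. Put $q=N(u,u_\om)$ and
$\lambda(x,y,t)=\int_x^yq\,d\om$.

\medskip\noindent\textbf{Claim.} If $x<y$ and $q(x,t),q(y,t)>0$, then
\begin{equation}\label{arc}
\lambda_t\le c\lambda+\big[q_\om-Pq^2\big]_x^y .
\end{equation}

Straight lines satisfy the Euler--Lagrange equations of $N$, which gives Hamel's
identity $(v\cdot\nabla_u)N_v=N_u$ \cite{Hamel}. Where $u_\om\ne0$, put
$j=N_v\cdot u_{\om\om}=q_\om-Pq^2$. Then
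\[
q_t\le cq+N_u\cdot u_{\om\om}+N_v\cdot u_{\om\om\om}
=cq+j_\om-N_{vv}(u_{\om\om},u_{\om\om})\le cq+j_\om ,
\]
since $N$ is convex in $v$. At almost every point of $Z=\{\om:u_\om=0\}$, both
$u_{\om\om}$ and $u_{\om\om\om}$ vanish. There $u_{\om t}=0$, and so $q_t=0$. As
$q$ is locally Lipschitz in $t$, the derivative $\lambda_t$ exists and equals the
integral of $q_t$ over $(x,y)\setminus Z$.

Consider a component of $(x,y)\setminus Z$. If its left endpoint is in $Z$, then
$j$ tends there to $N(u,u_{\om\om})\ge0$. This follows from Euler's identity if
$u_{\om\om}\ne0$ at that point, and from the boundedness of $N_v$ otherwise.
Similarly, at a right endpoint in $Z$, the limit is $-N(u,-u_{\om\om})\le0$.
Summing over the components proves the Claim.

\medskip
Take $L'>L$ such that $\sigma'=\pi^2/L'^2-c(1+\kappa SL')>0$. For $0\le s\le L$,
define
\[
\Phi(s,t)=\frac1\kappa\log\Big(1+(e^{\kappa SL'}-1)\,e^{-\sigma't}
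\sin\frac{\pi s}{2L'}\Big).
\]
Then $\Phi_s>0$ and $0\le\Phi\le SL'$. Also $\Phi(s,0)\ge Ss$, by concavity of
the sine and convexity of the exponential. Using $1-e^{-z}\ge z/(1+z)$ for
$z\ge0$, we find
\begin{equation}\label{barrier}
\Phi_t-4\Phi_{ss}-4\kappa\Phi_s^2
=c(1+\kappa SL')\,\frac{1-e^{-\kappa\Phi}}{\kappa}\ge c\Phi .
\end{equation}
For $\eps>0$ and $0\le x\le y\le L$, let
$E=\lambda(x,y,t)-\Phi(y-x,t)-\eps e^{(c+1)t}$. This is negative at $t=0$ and on
$x=y$. Suppose that it first vanishes at $(x,y,t)$. Since $q=0$ at both ends of
the interval and $\Phi_s>0$, we have $0<x<y<L$. The first derivative test gives
$q(x)=q(y)=\Phi_s>0$. The second derivative test in the direction $(-1,1)$ gives
$q_\om(y)-q_\om(x)\le4\Phi_{ss}$. By \eqref{arc} and \eqref{barrier},
\[
\lambda_t\le c\lambda+4\Phi_{ss}+4\kappa\Phi_s^2\le\Phi_t+c\,\eps e^{(c+1)t}.
\]
So $E_t<0$, which is impossible at a first zero. Letting $\eps\to0$ and $L'\to L$
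proves the estimate. If $P$ is constant, we may also let $\kappa\to0$.
\end{proof}

\begin{remark}
For constant norms $P=0$, and we recover the threshold of \cite{AS} in the case of
equal diffusion. The proof does not use $N(u,-v)=N(u,v)$. It therefore applies to
the Funk metric of a bounded convex set $V$ with $C^2$ boundary, defined by
$u+v/N(u,v)\in\partial V$. This metric is projective \cite{Troyanov}.
Differentiating its definition gives $N_u=NN_v$, so $P=1$. The hypothesis
$\dot N\le cN$ then reads
\[
\nu(z)\cdot\big(F(u,t)+(J_F(u,t)-cI)(z-u)\big)\le0
\qquad(u\in V,\ z\in\partial V),
\]
where $\nu$ is the outward normal. With $0\le c<d\pi^2/L^2$, this is a global test
for uniformity that uses only the shape of the state space.
\end{remark}

\begin{remark}
In general, a restriction on $S$ is needed. Take $n=d=1$,
$N=|v|/\sqrt{1+u^2}$ and $F(u)=c\sqrt{1+u^2}\,\operatorname{arsinh}u$. Then
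$|P|\le1$ and $\dot N=cN$. Since $F$ is superlinear, the periods of
$u''+F(u)=0$ take every value in $(0,2\pi/\sqrt c)$. So there is a nonconstant
steady state on $(0,L)$ for each $0<c<\pi^2/L^2$.
\end{remark}

\subsection*{Domains of higher dimension}

With two species, the perimeter of the convex hull of the range can replace the
length. For compact $K\subset V\subseteq\R^2$, let $\cP(K)$ be the supremum of the
$N$-perimeters of $\conv A$ over finite sets $A\subseteq K$. The perimeter of a
segment is twice its length. Thus $\cP(K)$ is finite and at least twice the
$\rho$-diameter of $K$.

\begin{theorem}\label{thm:two}
Let $n=2$, let $N$ be projective and $D$-projective, and let $M_N[F]\le c$. Let
$K(t)$ be the range at time $t$ of a solution of \eqref{pde} on any domain, or of
\eqref{net} on any graph. Then $\cP(K(t))\le e^{ct}\cP(K(0))$. In particular, the
system synchronizes if $c<0$.
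\end{theorem}

For $n=2$ and $D\neq0$, every $D$-projective norm is projective, so the first
assumption on $N$ is then automatic.

\begin{proof}
We use two classical facts about perimeters, whose proofs need only that segments
are shortest.

(a) A convex polygon inside another has no greater perimeter. Indeed, it is
obtained by successive cuts, each replacing a boundary arc with a chord. Hence
$\cP$ is monotone and $\cP(K)=\cP(\conv K)$.

(b) A closed polygon is no shorter than the boundary of its convex hull. To see
this, skip all vertices except one visit to each extreme point. While two edges
cross, reverse the part of the polygon between them. By the triangle inequality
at the crossing, this does not increase the $N$-length. It strictly decreases the
Euclidean length, so the process ends, at the boundary of the hull.

Let $\varphi$ be the flow of $F$ over a short time $h$, and let $C=\conv K$. The map
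$\varphi$ is open, so it sends no interior point of $C$ to an extreme point of
$\conv\varphi(C)$. Thus $\varphi(K)\subseteq\conv\varphi(\partial C)$. Applying (b)
to the images of finitely many points of $\partial C$, taken in cyclic order, we
get
\[
\cP(\varphi(K))\le\cP(\varphi(\partial C))\le e^{ch}\cP(K).
\]

Diffusion alone does not increase $\cP$. If the two coefficients are equal, it
keeps the range inside its convex hull. If they differ, then $N$ is separable,
and $\cP$ is twice the sum of the oscillations of $g_1(u_1)$ and $g_2(u_2)$, to
which the maximum principle applies. Finally, $\cP$ of the range is lower
semicontinuous under uniform convergence, so Remark~\ref{rem:trotter} gives the
result.
\end{proof}

No such substitute exists for an arbitrary number of species, even on a ball.

\begin{theorem}\label{thm:domain}
Let $\Omega\subset\R^m$ be any smooth bounded domain with $m\ge2$. There are an
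integer $n$, a smooth time-invariant vector field $F$ on $\R^n$, and a separable
norm $N$, such that $M_N[F]\le-1/2$ and \eqref{pde} with $D=I$ has a nonconstant
steady state.
\end{theorem}

In the construction, about $\eps^{-m}$ species are produced in disjoint balls of
radius $2\eps$. Averages of their concentrations determine the position in space,
and the position determines where each species is produced.

Let $G(x,y)$ be the Neumann Green function of $1-\Delta$ on $\Omega$. Fix a ball $B$
with $\bar B\subset\Omega$. For $y\in\bar B$ we have the standard decomposition
\begin{equation}\label{green}
G(x,y)=E(|x-y|)+R(x,y),
\end{equation}
where $R$ is smooth on $\bar\Omega\times\bar B$ and $E$ is the decreasing
fundamental solution in $\R^m$. As $s\to0$, $E'(s)\sim-c_ms^{1-m}$ with $c_m>0$.
The individual species are supplied by the next lemma, proved in the Appendix.

\begin{lemma}\label{lem:source}
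Let $m\ge2$. There is a constant $C$ with the following property. For all small
$\eps>0$ and all $y\in\bar B$, there are smooth functions $u\colon\bar\Omega\to\R$
and $g\colon\R\to\R$, with $g'>0$, such that $w=g(u)$ and $b=g(u)-g'(u)\Delta u$
satisfy:
\begin{enumerate}
\item $u=w=G(\cdot,y)$ and $b=0$ where $|x-y|\ge2\eps$;
\item $|w(x)|+|\nabla w(x)|\le C\max\{|x-y|,\eps\}^{1-m}$;
\item $|b|+|\nabla b|\le C\eps^{1-m}|\log\eps|$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:domain}]
\emph{Step 1: coordinates.} There are an integer $k$ and
$f\in C_c^\infty(B;\R^k)$ such that
\[
X(x)=\int G(x,y)f(y)\,dy
\]
has injective derivative on $\bar B$, and $X(x)\neq X(x')$ whenever $x\in\bar B$
and $x'\in\bar\Omega\setminus\{x\}$. Indeed, fix such $x,x'$ and a unit vector
$e$. By \eqref{green}, the functions $e\cdot\nabla_xG(x,y)$ and $G(x,y)-G(x',y)$ of
$y\in B$ are unbounded near $x$. So each has nonzero integral against some test
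function in $B$. By compactness, finitely many test functions serve all pairs
$(x,e)$. These also separate all pairs $(x,x')$ near the diagonal, and finitely
many more separate the remaining pairs.

Consequently $X$ embeds a neighborhood of the closure of a slightly larger
concentric ball $B_1$. Choose smooth, compactly supported maps
$\Pi\colon\R^k\to\R^m$ and $\zeta\colon\R^k\to[0,1]$ with
\[
\Pi\circ X=\mathrm{id}\text{ near }\bar B_1,\qquad
\zeta=1\text{ near }X(\bar B),\qquad
\zeta=0\text{ near }X(\bar\Omega\setminus B_1).
\]
These objects do not depend on $\eps$.

\emph{Step 2: species.} Let $y_1,\dots,y_n$ be the points of $5\eps\mathbb Z^m$ in
the support of $f$, and let $u_j,g_j,w_j,b_j$ be given by Lemma~\ref{lem:source}
at $y_j$. For small $\eps$, the $b_j$ have disjoint supports inside $B$. Extend
them by zero to $\R^m$. Define a linear map $Y\colon\R^n\to\R^k$ and a function
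$X_\eps$ by
\[
Y(w)=(5\eps)^m\sum_jw_jf(y_j),\qquad X_\eps(x)=Y(w_1(x),\dots,w_n(x)).
\]
Then $X_\eps\to X$ in $C^1(\bar\Omega)$. To see this, fix a small $\delta>0$. By
property 2, the terms with $|x-y_j|\le\delta$ contribute $O(\delta+\eps)$ to
$X_\eps$ and to its gradient. The corresponding part of the integral is
$O(\delta)$. By property 1, the other terms form Riemann sums that converge
uniformly in $x$.

So $\Pi\circ X_\eps-\mathrm{id}$ tends to zero in $C^1$ near $\bar B_1$.
Multiplying it by a fixed cutoff and adding the identity, we obtain a
diffeomorphism $H_\eps$ of $\R^m$ that equals $\Pi\circ X_\eps$ on $B_1$ and has
derivative uniformly close to $I$. The map $\Pi_\eps=H_\eps^{-1}\circ\Pi$ satisfies
$\Pi_\eps\circ X_\eps=\mathrm{id}$ on $B_1$, and its derivative is bounded
independently of $\eps$.

\emph{Step 3: the reaction.} Put
\[
T_j(w)=\zeta(Y(w))\;b_j\big(\Pi_\eps(Y(w))\big),
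\]
and define $F$ by \eqref{FT}. For small $\eps$ we have $T_j(w(x))=b_j(x)$ on
$\bar\Omega$. On $B$ this holds because $\zeta(X_\eps)=1$. On $B_1\setminus B$ both
sides vanish because $b_j$ does. Outside $B_1$ both vanish because
$\zeta(X_\eps)=0$. Hence $F_j(u(x))=-\Delta u_j(x)$. By property 1, $u$ is
nonconstant and satisfies the Neumann condition, so it is the required steady
state.

Finally, $|\partial Y/\partial w_i|\le C\eps^m$, and the supports of the $b_j$ are
disjoint. By property 3,
\[
\sum_j\Big|\frac{\partial T_j}{\partial w_i}\Big|\le
C\eps^m\cdot\eps^{1-m}|\log\eps|=C\eps|\log\eps|
\]
on all of $\R^n$. This is at most $1/2$ for small $\eps$, and Remark~\ref{rem:T}
applies.
\end{proof}

\begin{remark}\label{rem:strict}
By Theorem~\ref{thm:main}, this reaction synchronizes on every interval, for every
diagonal $D\ge0$. But on a convex set containing the pattern, it has no convex
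$C^2$ function $W$ with $\nabla W\cdot F<0$ away from one point. Otherwise we would
have $0=\int_\Omega\nabla W(u)\cdot(\Delta u+F(u))<0$. So Theorem~\ref{thm:main}
covers systems that convex Lyapunov functions cannot. We have not estimated the
number of species in Theorem~\ref{thm:domain}, and we make no claim about the
stability of the pattern.
\end{remark}

\section{Synchronization in a system of ODEs}\label{sec:ode}

Contraction in a constant diagonally weighted $L^p$ norm synchronizes every graph
\cite{AS1}. For projective norms, a single node with three neighbors is enough to
destroy this property.

\begin{theorem}\label{thm:graph}
Let $\cG$ be a finite connected undirected graph with positive weights.
\begin{enumerate}
\item If $\cG$ is a line or a cycle, then \eqref{net} synchronizes whenever $F$
contracts a $D$-projective norm.
\item Otherwise there are a smooth time-invariant vector field $F$ on $\R^6$ and a
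separable norm $N$, with $M_N[F]\le-1/10$, such that \eqref{net} with $D=I$ has an
exponentially stable nonuniform equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from Lemma~\ref{lem:polygon}. In part 2, some node, say $0$, has
three distinct neighbors $1,2,3$. Index the six species by the ordered edges
$(0,i)$ and $(i,0)$, $i=1,2,3$, and give them the heights $h_{(0,i)}=1$ and
$h_{(i,0)}=2$.

\emph{The map $T$.} For each node $z$ of $\cG$, define $p^z,b^z\in\R^6$ as follows.
For $e=(i,j)$,
\[
p^z_e=\begin{cases}h_e&z\in\{i,j\},\\0&\text{otherwise},\end{cases}
\qquad
b^z_e=\begin{cases}h_e&z=i,\\0&\text{otherwise}.\end{cases}
\]
Both vectors vanish for $z\notin\{0,1,2,3\}$. Any two of $p^0,\dots,p^3$ are at
$L^1$ distance $6$, and for $i=1,2,3$,
\[
\|p^0\|_1=9,\qquad\|p^i\|_1=3,\qquad\|b^0\|_1=3,\qquad\|b^i\|_1=2 .
\]
The closed $L^1$ balls of radius $3.4$ about $p^0$ and of radius $2.4$ about
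$p^1,p^2,p^3$ are therefore disjoint and avoid the origin. Since $3/3.4$ and
$2/2.4$ are less than $0.9$, there are smooth functions $\chi_0,\dots,\chi_3$,
supported in these balls, with $\chi_z=1$ near $p^z$ and
$|\partial\chi_z/\partial w_e|\le0.9/\|b^z\|_1$. Let $T=\sum_{z=0}^3\chi_zb^z$. Then
the absolute column sums of its Jacobian are at most $0.9$, and $T=b^z$ near $p^z$
for every node $z$.

\emph{The pattern.} Fix $e=(i,j)$ and a large number $K$. Let $y=y^e$ solve
\[
y_i=1,\qquad(\cL y)_j=-y_j,\qquad(\cL y)_z=-Ky_z\quad(z\ne i,j).
\]
By the maximum principle, the solution exists and $0<y_z<1$ for $z\ne i$. With
$a_z=\sum_la_{zl}$, we have $y_j\ge a_{ij}/(a_j+1)$, and $y_z\le a_z/(a_z+K)$ for
$z\neq i,j$. So for large $K$,
\[
y_i>y_j>y_z\qquad(z\ne i,j).
\]
The entries of $\cL y$ sum to zero. Hence $\cL y$ is positive at $i$ and negative
at all other nodes.

\emph{The norm.} Take a small $\eta>0$. Prescribe $g_e(y_i)=h_e-\eta$ and
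$g_e(y_j)=h_e-2\eta$. At the remaining values $y_z$, prescribe numbers in
$(0,\eta)$ that increase strictly with $y_z$. Then $b_e^z-g_e(y_z)$ has the sign of
$(\cL y)_z$ at every node, so we may also prescribe
\[
g_e'(y_z)=\frac{b^z_e-g_e(y_z)}{(\cL y)_z}>0,\qquad g_e''(y_z)=0 .
\]
These data are consistent: two distinct nodes with the same value of $y$ both lie
outside $\{i,j\}$, and so have the same values of $\cL y$ and of $b_e$. Extend the
data to a smooth function $g_e\colon\R\to\R$ with $g_e'>0$.

Define $F$ by \eqref{FT}. By Remark~\ref{rem:T}, $M_N[F]\le-1/10$. Let
$x_z=(y^e_z)_e\in\R^6$. For small $\eta$, the point $g(x_z)$ lies in the
neighborhood of $p^z$ where $T$ is constant. Thus $F_e(x_z)=(\cL y^e)_z$, and $x$ is
a nonuniform equilibrium. Moreover $J_F(x_z)=-I$ at every node. The linearization
of \eqref{net} is therefore $-(I+\cL)\otimes I$, which is negative definite.
\end{proof}

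\begin{remark}
Part 2 includes the complete and star graphs with at least four nodes, which
behave well in all constant norms \cite{AS}. It holds however large the weights
are, with $F$ depending on them. By Theorem~\ref{thm:two}, at least three species
are needed. We do not know the least number that suffices.
\end{remark}

\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:source}}

Constants below do not depend on $\eps$ or $y$. Write $G=G(\cdot,y)$, and put
\[
A=E(\eps)+R(y,y),\qquad h=\eps^{2-m}.
\]
For small $\eps$ we have $A>0$ and $A+h\le C\eps^{2-m}|\log\eps|$. With $s=|x-y|$,
equation \eqref{green} gives $G(x)-A=E(s)-E(\eps)+O(s)$. We claim that, for some
$c_0>0$,
\begin{equation}\label{levels}
G<A\ \text{ if }s\ge2\eps,\qquad G>A+h\ \text{ if }s\le c_0\eps .
\end{equation}
If $2\eps\le s\le s_0$ with $s_0$ small and fixed, then
$E(\eps)-E(s)\ge E(s/2)-E(s)\ge s^{2-m}/C$, which exceeds the term $O(s)$. If
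$s\ge s_0$, we use $E(\eps)\to\infty$. The second inequality follows from
$E(c_0\eps)-E(\eps)\ge\frac12c_mh\int_{c_0}^1\tau^{1-m}\,d\tau$, because the
integral diverges as $c_0\to0$.

Fix a smooth function $\theta$ with $\theta(\tau)=\tau$ for $\tau\le0$, with
$0\le\theta'\le1$, and constant for $\tau\ge1$. For $0<\eta<1$, define
\[
g_0(\tau)=A+h\,\theta\Big(\frac{\tau-A}{h}\Big),\qquad
g(\tau)=\eta\tau+(1-\eta)g_0(\tau),\qquad u=h+g_0(G-h).
\]
Then $g'\ge\eta$, and $g(\tau)=\tau$ for $\tau\le A$. The function $u$ is constant
near $y$, hence smooth. Where $G\le A+h$, we have $u=G$ and $\Delta u=G$. Elsewhere
$u\ge A+h$, and $g_0$ is constant on $[A+h,\infty)$. Therefore
\[
w=\eta u+(1-\eta)g_0(G),\qquad
b=\eta(u-\Delta u)+(1-\eta)\big(g_0(G)-g_0'(G)G\big).
\]
Property 1 now follows from \eqref{levels}, and property 2 for $s\ge2\eps$ follows
from \eqref{green}.

In the ball $s\le2\eps$, the functions $g_0(G)$ and $g_0(G)-g_0'(G)G$ are bounded
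by $C(A+h)$. Their gradients are $g_0'(G)\nabla G$ and $-g_0''(G)G\,\nabla G$. Both
vanish unless $G\le A+h$, and in that case $|\nabla G|\le C\eps^{1-m}$ by
\eqref{levels}. Also $|g_0''(G)G|\le C(A+h)/h\le C|\log\eps|$. So these two
functions satisfy the bounds in properties 2 and 3. Since $u$ does not depend on
$\eta$, the remaining terms are at most $1$ in $C^1$ once $\eta$ is small enough.
\qed

\subsection*{Proof of Proposition~\ref{prop:convex}}

We use Busemann's construction with an exponential weight. Let $W^*$ be the
Legendre transform of $W$. For $K\ge1$, put
\[
N_K(u,v)=K^{(n+1)/2}\int_{\R^n}|\xi\cdot v|\;e^{K(\xi\cdot u-W^*(\xi))}\,d\xi .
\]
This norm is projective by Remark~\ref{rem:examples}. Constants below do not
depend on $K$. Substitute $\xi=(p+z)/\sqrt K$, where $p=\sqrt K\,\nabla W(u)$. Since
$\alpha I\le\nabla^2W^*\le\alpha^{-1}I$, we obtain
\[
N_K=e^{KW(u)}\int|(p+z)\cdot v|\,\mu(z)\,dz,\qquad
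e^{-|z|^2/(2\alpha)}\le\mu(z)\le e^{-\alpha|z|^2/2},
\]
for a density $\mu$ depending on $u$ and $K$. So $N_K$ is bounded above and below
by constant multiples of $e^{KW}(|p\cd v|+|v|)$. The upper bound persists if a
factor $|z|$ is inserted in the integral. Differentiating the first formula for
$N_K$ and then substituting gives
\[
\dot N_K\le e^{KW}\int\Big(\sqrt K\,\big((p+z)\cdot F\big)\,|(p+z)\cdot v|
+|(p+z)\cdot J_Fv|\Big)\mu(z)\,dz .
\]
With $s=\sqrt K|u|$, we have $\sqrt K\,p\cdot F\le-\alpha s^2$ and
$\sqrt K|F|+|p|\le Cs$. Hence
\[
\dot N_K\le(-\alpha s^2+Cs+C)N_K .
\]
The coefficient is at most $-1$ for large $s$. For bounded $s$ we have
$N_K\le C|v|$. Thus $\dot N_K\le-N_K+C_1|v|$ on $V$.

Let $N_0(v)=(v^T\nabla^2W(0)v)^{1/2}$. Expanding the hypothesis at the origin gives
$v^T\nabla^2W(0)J_F(0)v\le-\alpha|v|^2$. So there are $\beta,r_0,C_2>0$ such that
$\dot N_0\le-\beta|v|$ for $|u|\le r_0$, and $\dot N_0\le C_2|v|$ on $V$. Take the
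projective norm $N=N_K+(C_1/\beta)N_0$. For $|u|\le r_0$ we get $\dot N\le-N_K$. For
$|u|\ge r_0$ we have $N_K\ge C^{-1}e^{\alpha Kr_0^2/2}|v|$, so $\dot N\le-N_K/2$ if
$K$ is large. Finally $N\le CN_K$ on $V$, so $\dot N\le-N/(2C)$, and
Lemma~\ref{lem:inf} applies. \qed

\end{document}
% Typographical note: in the proof of Proposition 1, "\cd" should read "\cdot".
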